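# Demystifying the Geometry of Neural Collapse When Classes Outnumber Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural collapse (NC), the last-layer features and classifier converge to a simplex equiangular tight frame (ETF). No such frame exists when the number of classes $C$ exceeds $d+1$, where $d$ is the feature dimension. For this regime, Jiang et al. (2024) conjectured that the optimal classifiers are the solutions of the Tammes packing problem, and showed that self-duality depends on this conjecture. To our knowledge, it was known only for $d=2$ and for $C\le 2d$.

We prove, for all $d$ and $C$, that the minimizers of the cross-entropy (CE) loss become self-dual and approach Tammes codes as the temperature vanishes. We prove the conjectured equality of solution sets under the no-rattler hypothesis of Jiang et al., and give a necessary and sufficient condition for it in general. We also show that self-duality is exact at every temperature when the classifier has a bias. Finally, the cross-polytope, the icosahedron, the 600-cell and the $E_8$ and Leech configurations minimize the CE loss at every temperature.

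## 1 Introduction

A deep classifier consists of a feature extractor followed by a linear layer. Papyan et al. (2020) observed that, in the terminal phase of training, the features of each class shrink to a point. These points align with the classifier vectors and form a simplex ETF. This picture requires $C\le d+1$, which fails in language modelling, retrieval and face recognition.

Gao et al. (2023a) study generalization during NC through margins. They bound the CE loss on both sides by functions of the minimal margin, so that the last layer acts as a multi-class SVM. They then analyse this SVM one pair of classes at a time, with a margin on each side of the pair's decision boundary. For $C>d$ they compute the classifier numerically and do not study its structure. We use their pairwise view to answer two questions about that structure.

***Question 1: Which configuration solves the last-layer SVM when $C>d+1$, and do the features still align with the classifier?***

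Section 4.1 treats this question. Jiang et al. (2024) call the optimal classifier a *softmax code*: it maximizes the least distance from a class vector to the convex hull of the others. They conjecture that softmax codes are the solutions of the Tammes problem, which maximizes the least distance between two vectors.

The convex hull couples many classes, so we work with pairs. We add the two margins of a pair, and replace each classifier vector and its feature by their spherical midpoint. The sum of the two margins cannot decrease. Every solution of the SVM therefore yields a packing that is at least as good.

***Question 2: Does this collapse need the zero-temperature limit, or can it be exact at a fixed temperature?***

Section 4.2 shows that it can be exact. The CE loss has a lower bound that depends only on the pairwise sums of margins, and a suitable bias attains it. Training then reduces to minimizing a weighted Gaussian energy, which linear programming solves for the sharp configurations of Cohn and Kumar (2007).

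Our contributions are the following.

- We determine the optimal margin in terms of the Tammes distance for all $d$ and $C$, and characterize when the two problems have the same solutions.
- We prove that all four NC properties hold in the zero-temperature limit, with a Tammes code in place of the simplex ETF. No condition on $d$, $C$, class sizes or rattlers is needed.
- We prove exact self-duality for classifiers with a bias, under either normalization or weight decay. For the sharp configurations we identify the CE minimizers at every temperature, with or without a bias.

## 2 Related Work

**Neural Collapse.** When the dimension is large enough to hold a simplex ETF, its optimality is known under weight decay (Zhu et al., 2021) and under spherical constraints (Lu and Steinerberger, 2022; Yaras et al., 2022). Lu and Steinerberger also treat the limit $C\to\infty$. The comparison between the CE loss and the minimal margin is taken from Gao et al. (2023a), who build on Ji et al. (2022).

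**Many Classes.** Zhou et al. (2022) linked the largest sample margin to best packing, describing the features by a centroid formula. Jiang et al. (2024), who cite that work, pose the equivalence with the Tammes problem as a conjecture. They prove it for $d=2$ and for $C\le d+1$, and compute the optimal margin for $C\le 2d$. Alcala et al. (2026) characterize the optimal figures for $d+2\le C\le 2d$.

Gao et al. (2023b) and Liu et al. (2023) propose packing-type limits for networks trained with weight decay. For the contrastive loss with $C=2d$, Cho et al. (2024) prove that the cross-polytope is optimal among configurations assumed to be self-dual and antipodal.

**Tools.** Rewriting $\langle M-M',z-z'\rangle$ in terms of $M+z$ and $M-z$ is the device of Minty (1962) for monotone operators. Lemma 4.1 is a spherical version of it. The matrix scaling in Appendix D goes back to Sinkhorn (1964), and the resulting functional is a form of entropic self-transport (Feydy et al., 2019). Linear programming bounds for energy are due to Yudin (1993). We use the certificates of Cohn and Kumar (2007), and weighted versions of such bounds appear in Borodachov et al. (2024).

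## 3 Preliminary

Throughout, $d\ge2$ and $C\ge 2$. Class $y$ has a classifier vector $M_y\in\mathbb R^d$ and features $z_{y,i}\in\mathbb R^d$, $i\le N_y$. For many classes, the properties of interest are these.

- **NC1 (Variability collapse).** The features of each class coincide.
- **NC2 (Self-duality).** $z_{y,i}=M_y$.
- **NC3 (Optimal packing).** The vectors $M_y$ form a Tammes code.
- **NC4 (Nearest center).** The classifier selects the nearest class center.

For unit vectors and no bias, NC2 implies NC1 and NC4.

**Definition 3.1 (Tammes code).** For $U=(u_1,\dots,u_C)$, let $\delta(U)=\min_{y\ne y'}\|u_y-u_{y'}\|$. A *Tammes code* maximizes $\delta$ over unit vectors. We write $\delta^*$ for the maximum and put $\gamma^*=(\delta^*)^2/2$.

Two points of a Tammes code *touch* if their distance is $\delta^*$. A *rattler* touches no point. A *loose pair* consists of two points that touch each other and nothing else.

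**Definition 3.2 (Softmax code; Jiang et al., 2024).** A *softmax code* maximizes, over unit vectors,
$$\rho(M)=\min_y\operatorname{dist}\big(M_y,\operatorname{conv}\{M_{y'}:y'\ne y\}\big).$$

**Definition 3.3 (Sharp configuration; Cohn and Kumar, 2007).** A finite subset of the sphere is *sharp* if $m$ inner products occur between its distinct points and it is a spherical $(2m-1)$-design.

Examples are regular polygons, simplices, cross-polytopes, the icosahedron, and the minimal vectors of the $E_8$ and Leech lattices.

## 4 Theoretical Results

**Notations.** Let $N=\sum_yN_y$, $q_y=N_y/N$ and $q=\min_yq_y>0$. The classes are *balanced* if all $q_y=1/C$.

**Unconstrained Feature Model.** The features are free variables. With temperature $\tau>0$ and bias $b\in\mathbb R^C$, the CE loss is
$$\mathcal L(M,Z,b)=\frac1N\sum_{y}\sum_{i\le N_y}\log\sum_{y'}\exp\Big(-\frac{\langle M_y-M_{y'},z_{y,i}\rangle}{\tau}+b_{y'}-b_y\Big).$$
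In the *spherical model*, all $M_y$ and $z_{y,i}$ are unit vectors. The bias is either zero or free.

For fixed $(M,b)$, the loss is a sum with one term per feature, and all terms of a class are the same function. Replacing every feature of a class by its best one cannot increase the loss. At a global minimizer, replacing them by *any* one of them gives another global minimizer. The same holds for the SVM and for the weight-decay objective below.

It therefore suffices to treat one feature $z_y$ per class, with weight $q_y$. The pairwise margins and the minimal margin are then
$$\gamma_{y,y'}=\langle M_y-M_{y'},z_y\rangle,\qquad p_{\min}=\min_{y\neq y'}\gamma_{y,y'}.$$
The multi-class SVM maximizes $p_{\min}$ over unit vectors. By the separating hyperplane theorem, $\max_Zp_{\min}(M,Z)=\rho(M)$.

### 4.1 Collapse to a Tammes Code

This section answers ***Question 1***. The two margins of a pair add up to
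$$\gamma_{y,y'}+\gamma_{y',y}=\langle M_y-M_{y'},\,z_y-z_{y'}\rangle. \tag{1}$$
For $\|M\|\le1$ and $\|z\|=1$, let $s\ge0$ be the largest number with $\|M+sz\|=1$, and define
$$\Phi(M,z)=\frac{M+(1+s)z}{\|M+(1+s)z\|}.$$
If $M$ is a unit vector with $\langle M,z\rangle\ge0$, this is the spherical midpoint of $M$ and $z$. In particular, $\Phi(z,z)=z$.

**Lemma 4.1 (Midpoint inequality).** *Let $u=\Phi(M,z)$ and $u'=\Phi(M',z')$. Then*
$$\langle M-M',z-z'\rangle\le\|u-u'\|^2 .$$
*If $u\ne u'$ and equality holds, then $M=z$ and $M'=z'$.*

**Theorem 4.2 (Multi-class SVM and the Tammes problem).** *For all $d$ and $C$:*

1. *The optimal margin is $\max\rho=\max p_{\min}=\gamma^*$, and every Tammes code is a softmax code.*
2. *If $p_{\min}(M,Z)=\gamma^*$, then the points $u_y=\Phi(M_y,z_y)$ form a Tammes code. Moreover, $M_y=z_y=u_y$ unless $u_y$ is a rattler.*
3. *For $C\ge3$, the softmax codes are exactly the Tammes codes if and only if no Tammes code has a loose pair. This holds whenever every Tammes code has at most one rattler.*
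4. *The pairs $(M,Z)$ that lexicographically maximize the increasingly sorted list of margins $\gamma_{y,y'}$ are exactly the pairs $(U,U)$ in which $U$ lexicographically maximizes the increasingly sorted list of distances.*

**Remark 4.3 (The conjecture of Jiang et al.).** Jiang et al. arrive at their conjecture through a theorem that assumes there are no rattlers. Parts 2 and 3 prove both self-duality and the conjecture under that hypothesis.

Without it, the two solution sets can differ only in the positions of rattlers. Part 4 removes this difference by breaking ties. We do not decide whether a Tammes code with a loose pair exists for some $(d,C)$.

**Corollary 4.4.** *For fixed $d$, the optimal margin is $\Theta(C^{-2/(d-1)})$.*

This follows from the standard estimate $\delta^*=\Theta(C^{-1/(d-1)})$. The bounds of Jiang et al. left the order between $C^{-2/(d-1)}$ and $C^{-1/(d-1)}$.

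The SVM sees only the smallest margin, whereas the CE loss sees all of them. For this reason the next theorem needs no exception for rattlers.

**Theorem 4.5 (Neural collapse for any number of classes).** *Consider the spherical model without bias, with any $d$, $C$ and class sizes. Let $(M,Z)$ be a limit of global minimizers of $\mathcal L$ along a sequence $\tau\to0$. Then $M$ is a Tammes code, and $z_{y,i}=M_y$ for all $y$ and $i$.*

**Remark 4.6.** Thus NC1–NC4 all hold in the limit. For general $(d,C)$, Jiang et al. obtained NC1 only away from rattlers, and NC2 only conditionally on their conjecture.

### 4.2 Exact Collapse at Every Temperature

We turn to ***Question 2***. For $U\in(\mathbb R^d)^C$, put $G_{yy'}=\exp(-\|u_y-u_{y'}\|^2/2\tau)$ and define
$$F(U)=\min_{x\in(0,\infty)^C}\Big\{\log\sum_{y,y'}x_yx_{y'}G_{yy'}+\sum_yq_y\log\frac{q_y}{x_y^2}\Big\}. \tag{2}$$

**Theorem 4.7 (Exact self-duality).** *Consider the spherical model with a free bias, with any $d$, $C$, class sizes and $\tau>0$. The minimum of $\mathcal L$ equals the minimum of $F$ over unit vectors. Every global minimizer has $z_{y,i}=M_y$, and $M$ minimizes $F$. As $\tau\to0$, every limit point of such $M$ is a Tammes code.*

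**Theorem 4.8 (Sharp configurations).** *Let the classes be balanced. Suppose that $U^*\subset S^{d-1}$ has $C$ points and is sharp or is the 600-cell. Then, for every $\tau>0$, in the spherical model with or without bias,*
$$\min\mathcal L=\log\Big(\frac1C\sum_{y,y'}e^{-\|u^*_y-u^*_{y'}\|^2/2\tau}\Big).$$
*Every global minimizer has $z_{y,i}=M_y$ and a constant bias. For the 600-cell and the examples listed after Definition 3.3, $M$ equals $U^*$ up to an orthogonal map and a permutation.*

**Remark 4.9.** The simplex case is the classical NC theorem. The two-sided contrastive loss $\mathcal L(M,Z,0)+\mathcal L(Z,M,0)$, with one feature per class, has the same minimizers, since they minimize both terms. In particular, the self-duality and antipodality assumptions of Cho et al. (2024) are unnecessary.

Finally, we replace normalization by weight decay. Take balanced classes, $\tau=1$ and an unpenalized bias, and minimize
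$$\mathcal L(M,Z,b)+\frac\lambda2\Big(\sum_y\|M_y\|^2+\frac CN\sum_{y,i}\|z_{y,i}\|^2\Big). \tag{3}$$
Any two positive decay coefficients reduce to this form under a rescaling $(M,Z)\mapsto(cM,Z/c)$.

**Theorem 4.10 (Weight decay).** *For all $d$, $C$ and $\lambda>0$, the objective (3) has global minimizers, and each satisfies $z_{y,i}=M_y$. As $\lambda\to0$, the configurations $M/\sqrt{2\log(1/\lambda)}$ stay bounded. Each of their limit points minimizes $\sum_y\|v_y\|^2$ over all $V\in(\mathbb R^d)^C$ with $\delta(V)\ge1$.*

**Remark 4.11 (Equal norms are lost).** For fixed $d$, a piece of the cubic lattice gives $\sum\|v_y\|^2=O(C^{1+2/d})$. Points at mutual distance at least 1 on a sphere of radius $r$ number $O((1+r)^{d-1})$, so equal norms cost $\Omega(C^{1+2/(d-1)})$. For large $C$, the limit in Theorem 4.10 is therefore self-dual but has unequal norms.

### 4.3 Discussions

Self-duality is usually derived together with the simplex structure. Here it comes from (1), which is symmetric in the classifier and the features. It therefore holds even when the optimal configuration is unknown. The form of the regularization decides which packing problem appears.

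All our results concern global minimizers with unconstrained features. They do not address convergence of gradient descent, or weight decay without a bias. With balanced classes, all permutations of an optimal configuration have the same loss, so the choice of label alignment studied by Gao et al. (2023a) is not determined by this model.

## 5 Examples

Theorems 4.2 and 4.8 give the following exact values for balanced classes, where $t=e^{-1/(2\tau)}$. They use the known Tammes optimality and distance distributions of these configurations.

| $(d,C)$ | Minimizer | Optimal margin | $\exp(\min\mathcal L)$ |
|---|---|---|---|
| $(d,2d)$ | cross-polytope | $1$ | $1+(2d-2)t^2+t^4$ |
| $(3,12)$ | icosahedron | $1-1/\sqrt5$ | $1+5t^{2-2/\sqrt5}+5t^{2+2/\sqrt5}+t^4$ |
| $(8,240)$ | $E_8$ roots | $1/2$ | $1+56t+126t^2+56t^3+t^4$ |
| $(24,196560)$ | Leech vectors | $1/2$ | $1+4600(t+t^3)+47104(t^{3/2}+t^{5/2})+93150t^2+t^4$ |

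## 6 Conclusion

Adding the two margins of each pair of classes turns the last-layer SVM into the Tammes problem. This proves neural collapse in the zero-temperature limit of the spherical model, for any number of classes in any dimension. The same symmetrization gives exact self-duality in the presence of a bias, and exact CE minimizers for every sharp configuration.

## Appendix A. Proof of Lemma 4.1

Put $\tilde M=M+sz$. Solving $\|\tilde M\|=1$ for the larger root gives
$$s=\sqrt{1-\|M\|^2+\langle M,z\rangle^2}-\langle M,z\rangle\ge0,\qquad \langle\tilde M,z\rangle\ge0 .$$
So the angle between $\tilde M$ and $z$ is $2a$ for some $a\in[0,\pi/4]$. Set $c=(\tilde M+z)/2$ and $v=(\tilde M-z)/2$. Then $c=(\cos a)u$ and $\|v\|=\sin a$. Define the primed quantities in the same way.

Since $z$ and $z'$ are unit vectors,
$$\langle M-M',z-z'\rangle=\langle\tilde M-\tilde M',z-z'\rangle-\tfrac12(s+s')\|z-z'\|^2 .$$
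We also have
$$\begin{aligned}
\langle\tilde M-\tilde M',z-z'\rangle&=\|c-c'\|^2-\|v-v'\|^2,\\
\|c-c'\|^2&=(\cos a-\cos a')^2+\cos a\cos a'\,\|u-u'\|^2,\\
\|v-v'\|^2&\ge(\sin a-\sin a')^2\ge(\cos a-\cos a')^2 .
\end{aligned}$$
The last inequality follows by integrating $\sin\le\cos$ between $a$ and $a'$, which both lie in $[0,\pi/4]$. Combining these,
$$\langle M-M',z-z'\rangle\le\cos a\cos a'\,\|u-u'\|^2-\tfrac12(s+s')\|z-z'\|^2\le\|u-u'\|^2 .$$

Suppose $u\ne u'$ and equality holds. Then $a=a'=0$, so $\tilde M=z=u$ and $\tilde M'=z'=u'$. In particular $z\neq z'$, which forces $s=s'=0$. Hence $M=z$ and $M'=z'$. ∎

## Appendix B. Proof of Theorem 4.2

Given $(M,Z)$, write $u_y=\Phi(M_y,z_y)$ and $S=\{y:M_y\ne z_y\}$. Let $\mathcal P$ be the set of ordered pairs of distinct classes with at least one member in $S$. For $y\notin S$ we have $u_y=M_y=z_y$. The margins of the configuration $(U,U)$ are $\frac12\|u_y-u_{y'}\|^2$.

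**Lemma B.1.** *If $p_{\min}(M,Z)>0$ and $S\neq\emptyset$, then*
$$\min_{\mathcal P}\tfrac12\|u_y-u_{y'}\|^2>\min_{\mathcal P}\gamma_{y,y'} .$$

*Proof.* By (1) and Lemma 4.1, $\|u_y-u_{y'}\|^2\ge\gamma_{y,y'}+\gamma_{y',y}>0$. So $u_y\ne u_{y'}$, and the first inequality is strict for every pair in $\mathcal P$. ∎

**Part 1.** For any $(M,Z)$, equation (1) and Lemma 4.1 give
$$2p_{\min}(M,Z)\le\delta(U)^2\le(\delta^*)^2. \tag{4}$$
Taking both $M$ and $Z$ equal to a Tammes code gives $p_{\min}=\gamma^*$.

**Part 2.** By (4), $U$ is a Tammes code. If $u_y$ touches $u_{y'}$, then
$$2\gamma^*\le\gamma_{y,y'}+\gamma_{y',y}\le\|u_y-u_{y'}\|^2=2\gamma^*.$$
The equality case of Lemma 4.1 gives $M_y=z_y=u_y$.

**Part 3.** Since $C\ge3$, we have $\delta^*<2$.

*A loose pair gives a softmax code that is not a Tammes code.* Write the pair as $\cos\phi\,e\pm\sin\phi\,f$, with $e,f$ orthonormal, $0<\phi<\pi/2$ and $2\sin\phi=\delta^*$. Choose $\phi_1<\phi<\phi_2$ close to $\phi$ with $\sin\phi_1\sin\phi_2=\sin^2\phi$.

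Give these two classes the classifier vectors $\cos\phi_1\,e\pm\sin\phi_1\,f$ and the features $\cos\phi_2\,e\pm\sin\phi_2\,f$. For every other class, let both vectors equal its code point.

Both margins of the pair equal $2\sin\phi_1\sin\phi_2=\gamma^*$. Every other margin involving these two classes exceeded $\gamma^*$ before the perturbation, and still does. So $M$ is a softmax code, while $\delta(M)\le2\sin\phi_1<\delta^*$.

*A softmax code that is not a Tammes code gives a loose pair.* Let $M$ be such a code, and choose $Z$ with $p_{\min}=\gamma^*$. By Part 2, $U$ is a Tammes code and every $u_k$ with $k\in S$ is a rattler.

For $j\notin S$ and any $k\ne j$, we have $\frac12\|M_j-M_k\|^2=\gamma_{j,k}\ge\gamma^*$. Hence there are $y,y'\in S$ with $\|M_y-M_{y'}\|<\delta^*$.

Fix $k\in S$. We have $M_k\ne-z_k$, since otherwise the margins $\gamma_{k,j}$ would not be positive. For $\beta>0$ put $w=M_k+\beta z_k$, so that $0<\|w\|<1+\beta$. For $j\notin S$, the inequalities $\gamma_{j,k}\ge\gamma^*$ and $\gamma_{k,j}\ge\gamma^*$ give
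$$\langle w,u_j\rangle\le1-\gamma^*+\beta\big(\langle M_k,z_k\rangle-\gamma^*\big)=\langle w,M_k\rangle-(1+\beta)\gamma^*<(1-\gamma^*)\|w\|.$$
Thus $w/\|w\|$ is at distance greater than $\delta^*$ from every $u_j$ with $j\notin S$. This point equals $u_k$ for some $\beta\ge1$, and tends to $M_k$ as $\beta\to0$.

Starting from $U$, slide $u_y$ along this arc until it is very close to $M_y$, and then do the same for $u_{y'}$. At the end their distance is less than $\delta^*$. So there is a first moment at which the moving point touches another point, and we stop there.

The current configuration is a Tammes code. The touched points have indices in $S$, and each touches only the moving point. Keep one of them and push the others slightly away from the moving point, which is possible because $\delta^*<2$. The result is a Tammes code with a loose pair.

Finally, pulling a loose pair slightly apart gives a Tammes code with two rattlers. This proves the last sentence of Part 3.

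**Part 4.** Lexicographic maximizers exist by compactness, and they have $p_{\min}=\gamma^*>0$. Suppose $S\ne\emptyset$ for one of them, and let $g=\min_{\mathcal P}\gamma_{y,y'}$.

Passing to $(U,U)$ leaves the margins outside $\mathcal P$ unchanged. By Lemma B.1, it raises all margins in $\mathcal P$ above $g$. The entries below $g$ are then unchanged and fewer entries equal $g$, so the sorted list increases. This is a contradiction.

Hence $M=Z$. Among self-dual configurations, the margins are half the squared distances, so the two lexicographic problems agree. ∎

## Appendix C. Proof of Theorem 4.5

Select any one feature from each class, as explained in Section 4. Let $(M^n,Z^n)\to(M,Z)$ be the resulting minimizers at temperatures $\tau_n\to0$.

**The limit solves the SVM.** Comparison with a self-dual Tammes code gives
$$q\log\big(1+e^{-p_{\min}(M^n,Z^n)/\tau_n}\big)\le\mathcal L(M^n,Z^n,0)\le Ce^{-\gamma^*/\tau_n}.$$
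The right side tends to zero, and $\log(1+t)\ge t/2$ on $[0,1]$. So for large $n$,
$$p_{\min}(M^n,Z^n)\ge\gamma^*-\tau_n\log(2C/q).$$
Therefore $p_{\min}(M,Z)=\gamma^*$. Define $U$, $S$ and $\mathcal P$ from $(M,Z)$ as in Appendix B. By Theorem 4.2, $U$ is a Tammes code, and it remains to show that $S=\emptyset$.

**The limit is self-dual.** Suppose $S\ne\emptyset$, and let $g=\min_{\mathcal P}\gamma_{y,y'}(M,Z)$. By Lemma B.1, there is $\varepsilon>0$ with $\frac12\|u_y-u_{y'}\|^2\ge g+3\varepsilon$ on $\mathcal P$.

Form a competitor to $(M^n,Z^n)$ by replacing both $M^n_y$ and $z^n_y$ with $u_y$ for every $y\in S$. The competitor converges to $(U,U)$. So for large $n$:

- both configurations have positive margins, and their margins agree outside $\mathcal P$;
- some margin of $(M^n,Z^n)$ in $\mathcal P$ is at most $g+\varepsilon$;
- every margin of the competitor in $\mathcal P$ is at least $g+2\varepsilon$.

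Write the loss of class $y$ as $\log(A_y+B_y)$. Here $B_y$ collects the terms with $(y,y')\in\mathcal P$. The remaining part $A_y\ge1$ is the same for both configurations, and $A_y+B_y\le C$. Hence
$$B_y/C\le\log(A_y+B_y)-\log A_y\le B_y.$$
It follows that
$$\mathcal L(M^n,Z^n,0)-\mathcal L(\text{competitor})\ge\frac qC\,e^{-(g+\varepsilon)/\tau_n}-Ce^{-(g+2\varepsilon)/\tau_n}.$$
This is positive for large $n$, which contradicts minimality. So $M=Z=U$. The selected features were arbitrary, so $z_{y,i}=M_y$ for every $i$. ∎

## Appendix D. Proof of Theorem 4.7

We first bound the loss in terms of the pairwise sums (1). No norm constraint is imposed in the following lemma.

**Lemma D.1.** *For every $U\in(\mathbb R^d)^C$, the minimum in (2) is attained at some $x$, and the following hold.*

1. *There are numbers $P_{yy'}>0$ such that, for all $(M,Z,b)$,*
$$\mathcal L(M,Z,b)\ge F(U)+\frac1{2\tau}\sum_{y,y'}P_{yy'}\Big(\|u_y-u_{y'}\|^2-\gamma_{y,y'}-\gamma_{y',y}\Big). \tag{5}$$
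2. *$\min_b\mathcal L(U,U,b)=F(U)$. The minimum is attained exactly at $b_y=\log x_y-\|u_y\|^2/2\tau$, up to an additive constant.*
3. *$F$ is continuous, and*
$$q\log\big(1+e^{-\delta(U)^2/2\tau}\big)\le F(U)\le Ce^{-\delta(U)^2/2\tau}. \tag{6}$$

*Proof.* The expression in (2) is invariant under scaling of $x$. On the simplex $\sum x_y=1$, its first term is bounded and its second tends to $+\infty$ at the boundary. So a minimizer exists.

Scale it so that $\sum x_yx_{y'}G_{yy'}=1$, and put $P_{yy'}=x_yx_{y'}G_{yy'}$. The matrix $P$ is symmetric, and stationarity gives $\sum_{y'}P_{yy'}=q_y$. With this scaling, $F(U)=\sum_yq_y\log(q_y/x_y^2)$.

*Part 1.* Let $\theta_{yy'}=-\gamma_{y,y'}/\tau+b_{y'}-b_y$, with $\gamma_{y,y}=0$. Jensen's inequality with weights $P_{yy'}/q_y$ gives
$$\mathcal L=\sum_yq_y\log\sum_{y'}e^{\theta_{yy'}}\ge\sum_{y,y'}P_{yy'}\Big(\theta_{yy'}-\log\frac{P_{yy'}}{q_y}\Big).$$
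Since $P$ is symmetric, the biases cancel and $\gamma_{y,y'}$ may be replaced by $\frac12(\gamma_{y,y'}+\gamma_{y',y})$. Substituting
$$\log P_{yy'}=\log x_y+\log x_{y'}-\|u_y-u_{y'}\|^2/2\tau$$
gives (5).

*Part 2.* For $M=Z=U$, the sum in (5) vanishes by (1). Writing $b_y=\log r_y-\|u_y\|^2/2\tau$, we get $e^{\theta_{yy'}}=G_{yy'}r_{y'}/r_y$. Equality in Jensen's inequality requires this to be proportional to $P_{yy'}$ as $y'$ varies. That happens exactly when $r$ is proportional to $x$.

*Part 3.* Changing $U$ changes $F$ by at most the largest change in $\log G_{yy'}$, so $F$ is continuous. The choice $r\equiv1$ gives the upper bound in (6). For the lower bound, Part 2 gives
$$F(U)=\sum_yq_y\log\sum_{y'}G_{yy'}\,x_{y'}/x_y,$$
and every summand is nonnegative. Order a closest pair so that $x_{y'}\ge x_y$, and keep only the summand of $y$. ∎

*Proof of Theorem 4.7.* Given $(M,Z,b)$, apply (5) with $u_y=\Phi(M_y,z_y)$. By Lemma 4.1, every term of the sum is nonnegative, so $\mathcal L\ge F(U)$. Together with Parts 2 and 3 of Lemma D.1, this shows that both minima exist and are equal.

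At a global minimizer, $U$ minimizes $F$ and every term of the sum in (5) vanishes. The points $u_y$ are not all equal. Indeed, equal points have $G\equiv1$, and separating them strictly decreases the expression in (2) for every $x$.

So each $y$ has some $y'$ with $u_{y'}\ne u_y$. The equality case of Lemma 4.1 then gives $M_y=z_y=u_y$.

Finally, apply (6) to $M$ and to a Tammes code. As in Appendix C, this gives $\delta(M)^2/2\ge\gamma^*-\tau\log(2C/q)$ for small $\tau$. ∎

## Appendix E. Proof of Theorem 4.8

Put $g(t)=e^{-(1-t)/\tau}$, so that $G_{yy'}=g(\langle u_y,u_{y'}\rangle)$ on the sphere. Let $\mathcal E(U)=\sum_{y\ne y'}G_{yy'}$. This potential is a strictly completely monotonic function of the squared distance, so the following result applies.

**Lemma E.1 (Cohn and Kumar, 2007, Theorem 1.2 and its proof through Proposition 4.1).** *Let $U^*$ have $C$ points and be sharp or the 600-cell. There are a polynomial $h\le g$ on $[-1,1]$ and a constant $h_0$ such that the kernel $h(\langle u,v\rangle)-h_0$ is positive semidefinite on $S^{d-1}$ and*
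$$\mathcal E(U^*)=C^2h_0-Ch(1). \tag{7}$$
*For the 600-cell and the examples listed after Definition 3.3, every set of $C$ distinct unit vectors with energy $\mathcal E(U^*)$ is isometric to $U^*$.*

**Two strict inequalities.** Positive semidefiniteness gives $h(1)\ge h_0$. Since $\mathcal E(U^*)>0$, equation (7) forces $h_0>0$.

We also have $h(1)<1$. Otherwise $h(1)=g(1)=1$, and (7) reads $h_0=\iint g\,d\mu\,d\mu$, where $\mu$ is uniform on $U^*$. Let $\sigma$ be the uniform measure on the sphere. The kernel $g(\langle u,v\rangle)$ is positive semidefinite and rotation invariant, so
$$h_0=\iint g\,d\mu\,d\mu\ge\iint g\,d\sigma\,d\sigma>\iint h\,d\sigma\,d\sigma\ge h_0 .$$
The strict step holds because $h\le g$ and $g$ is not a polynomial. This is a contradiction.

**The minimum.** For balanced classes, (2) becomes
$$e^{F(U)}=\frac1C\min_{\prod x_y=1}\sum_{y,y'}x_yx_{y'}G_{yy'} .$$
For any unit vectors $U$ and any positive $x$ with $\prod x_y=1$,
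$$\begin{aligned}
\sum_{y,y'}x_yx_{y'}G_{yy'}&\ge(1-h(1))\sum_yx_y^2+\sum_{y,y'}x_yx_{y'}h(\langle u_y,u_{y'}\rangle)\\
&\ge(1-h(1))\sum_yx_y^2+h_0\Big(\sum_yx_y\Big)^2\\
&\ge(1-h(1))C+h_0C^2=C+\mathcal E(U^*).
\end{aligned} \tag{8}$$
The three steps use $h\le g$, positive semidefiniteness and the AM–GM inequality.

By Theorem 4.7, $\mathcal L\ge\log(1+\mathcal E(U^*)/C)$ for every bias. By concavity of the logarithm, $\mathcal L(U^*,U^*,0)$ is at most this value. So it is the minimum both with and without bias. In particular, every bias-free minimizer also minimizes the model with a free bias.

**The minimizers.** By Theorem 4.7, a minimizer has $M=Z=U$. Equality holds throughout (8) for the optimal $x$.

Equality in the last step forces $x\equiv1$. So the bias is constant by Lemma D.1, and $\mathcal E(U)=\mathcal E(U^*)$. Equality in the first step forces the points to be distinct, because $h(1)<g(1)$. The uniqueness statement of Lemma E.1 completes the proof. ∎

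## Appendix F. Proof of Theorem 4.10

**Self-duality.** With one feature per class, put $u_y=(M_y+z_y)/2$ and $w_y=(M_y-z_y)/2$. By (1),
$$\|u_y-u_{y'}\|^2-\gamma_{y,y'}-\gamma_{y',y}=\|w_y-w_{y'}\|^2\ge0 .$$
Also, $\frac12(\|M_y\|^2+\|z_y\|^2)=\|u_y\|^2+\|w_y\|^2$. By (5), the objective (3) is therefore at least
$$F(U)+\lambda\sum_y\|u_y\|^2+\lambda\sum_y\|w_y\|^2 .$$
The configuration $(U,U)$ with its optimal bias attains the first two terms. Their sum is continuous and coercive in $U$. So minimizers exist, and each has $w_y=0$ for all $y$.

**The limit.** Let $V^*$ minimize $\sum\|v_y\|^2$ subject to $\delta(V)\ge1$, and let $J$ be the minimum. Put $R=\sqrt{2\log(1/\lambda)}$. By (6), $F(RV^*)\le C\lambda$, so every minimizer $M$ satisfies
$$F(M)+\lambda\sum_y\|M_y\|^2\le\lambda(C+R^2J).$$
Since $F\ge0$, this gives $\sum_y\|M_y/R\|^2\le J+C/R^2$.

For small $\lambda$, the lower bound in (6) gives $e^{-\delta(M)^2/2}\le2C\lambda(C+R^2J)$. Hence $\delta(M/R)^2\ge1-O(R^{-2}\log R)$. Every limit point of $M/R$ is therefore feasible and has value at most $J$. ∎
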